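# Block-Diagonal Preconditioning with a Universal Shared Basis of Linear Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Giving each neuron its own second-moment matrix captures correlations that diagonal and Kronecker-factored preconditioners miss, but the matrices are expensive to store. Yen et al. share one rank-$k$ basis within a layer and keep a dense $k\times k$ matrix per neuron. They justify the sharing by a low-rank assumption and leave open how to reduce the quadratic dependence on $k$. We show that, for per-example second moments, an overcomplete basis makes both the assumption and the dense matrices unnecessary. For any inputs in $\mathbb R^b$, there is one basis of $O(b/\epsilon^2)$ vectors in which the block of every possible neuron is diagonal, up to $\epsilon$ times the second moment of the inputs. This size is optimal. The result extends the Batson–Spielman–Srivastava theorem from one sum of matrices to all of its sub-sums at once. We also prove a relative-error version, and give an online algorithm that has the regret bound of damped block-diagonal Adagrad with memory linear in $k$. Lower bounds show that this memory is optimal up to logarithmic factors and word size, and that the damping cannot be removed.

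## 1 Introduction

Adagrad [2] and Adam [3] rescale each coordinate of the gradient using its accumulated second moment. Cross-moments between coordinates give a better preconditioner, but a layer with $b$ inputs and $m$ outputs has about $b^2m^2$ of them. Shampoo [4] and Sketchy [5] compress them into a Kronecker product, which assigns the same geometry to every neuron. A block-diagonal preconditioner lets neurons differ, at a cost of $mb^2$ numbers.

Yen, Duvvuri, Dhillon and Hsieh [1] approximate block $i$ by $BR^{(i)}B^T$, where $B\in\mathbb R^{b\times k}$ is shared and $R^{(i)}$ is dense. This takes $bk+mk^2$ numbers. Their work raises two questions. Can blocks share a basis when the inputs are not close to a low-dimensional subspace? And does each neuron need $k^2$ numbers?

Our answers rest on one fact: all blocks are weighted sums of the same rank-one matrices. The blocks that a layer can produce form a convex body, typically of dimension about $b^2/2$. We prove that $O(b/\epsilon^2)$ of the rank-one matrices generate this whole body up to spectral error $\epsilon$, after whitening (Theorem 1). The basis depends on the inputs alone, so it serves every choice of weights, labels and loss, and any number of neurons. This size was known for a single block [6], while zonotope sparsification [7] gives $O(b^2/\epsilon^2)$ vectors for the whole body. For constant relative error, a random sample of inputs works with one extra logarithm (Theorem 2).

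We then maintain a shared basis with diagonal coefficients online and bound the regret (Theorem 3). Theorems 4 and 5 give lower bounds on the size of the basis and on the memory of any sketch.

**Notation.** We write $\pm X\preceq Y$ for $-Y\preceq X\preceq Y$, and $\langle X,Y\rangle=\mathrm{Tr}(X^TY)$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For a positive semidefinite (PSD) matrix $S$, $\mathrm{tail}_k(S)$ is the sum of all but its $k$ largest eigenvalues, and $S^+$ is its pseudoinverse. We set $a_+=\max\{a,0\}$. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides logarithms.

## 2 Proposed Method

Consider a fully connected layer $x\mapsto W^Tx$ with $W\in\mathbb R^{b\times m}$. The gradient for example $t$ is $x_t\delta_t^T$, where $x_t$ is the input and $\delta_t$ is the backpropagated signal. By moving a scalar from $\delta_t$ to $x_t$, we assume $\|\delta_t\|_\infty\le1$.

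### 2.1 Structure of the Diagonal Blocks

Neuron $i$ has gradient $g_t^{(i)}=\delta_{t,i}x_t$ and block $H^{(i)}=\sum_t g_t^{(i)}(g_t^{(i)})^T$. Every block therefore has the form

$$H(f)=\sum_{t=1}^n f_t\,x_tx_t^T,\qquad f\in[0,1]^n .$$

Let $\Sigma=\sum_t x_tx_t^T$. We measure errors against a positive definite damping matrix $M$, and define the effective dimension

$$r=\max\{1,\mathrm{Tr}(M^{-1}\Sigma)\}.$$

The main example, for a rank $k$ and a damping level $\lambda\in(0,1]$, is

$$M=\lambda\Big(\Sigma+\frac{\mathrm{tail}_k(\Sigma)}{k}I\Big),\qquad\text{for which } r\le 2k/\lambda. \tag{1}$$

Indeed, the top $k$ eigenvalues of $\Sigma$ contribute at most $k/\lambda$ to the trace, and so do the rest. If the tail vanishes, we work in the span of the inputs. Taking $k=b$ and $\lambda=1$ gives $M=\Sigma$ and $r\le b$.

### 2.2 Diagonal Approximation with a Universal Shared Basis

We approximate every block by $BDB^T$, where $B\in\mathbb R^{b\times K}$ is shared and $D$ is diagonal. The columns of $B$ may be linearly dependent. Our main result is the following. All proofs are in the Appendix.

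**Theorem 1** *Let $\Sigma\preceq M$ and $\epsilon\in(0,1]$. There is a matrix $B$, whose $K=O(r/\epsilon^2)$ columns are rescaled inputs, such that for every $f\in[0,1]^n$ some diagonal $0\preceq D\preceq I$ satisfies*

$$\pm\big(BDB^T-H(f)\big)\preceq\epsilon M .$$

*For an explicit list of $m$ blocks, a basis of this size that serves those blocks can be found by solving an expected $O(\log n)$ semidefinite programs of polynomial size.*

The entries of $D$ depend on all of $f$, including its values on the discarded inputs. Even a neuron that is active only on discarded inputs is represented.

For preconditioning we also want accuracy in directions where a block is much smaller than $\Sigma$. The next theorem allows any damping matrix.

**Theorem 2** *Let $M\succ0$, $\epsilon\in(0,1]$ and $K\ge Cr\epsilon^{-2}\log(2r/\epsilon)\log(2/\epsilon)$. Draw the $K$ columns of $B$ independently from the inputs, with probabilities proportional to $x_t^TM^{-1}x_t$. With probability at least $1-1/K$, for every $f\in[0,1]^n$ some diagonal $D\succeq0$ satisfies*

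$$\pm\big(BDB^T-H(f)\big)\preceq\epsilon\big(H(f)+M\big). \tag{2}$$

Equivalently, $BDB^T+M$ is within a factor $1\pm\epsilon$ of $H(f)+M$.

**Why is one basis enough?** By duality, Theorem 1 amounts to preserving $\sum_t|x_t^T\Delta x_t|$ for all $\Delta$ in the nuclear-norm ball. Without the absolute values, this is spectral sparsification of the single matrix $\Sigma$. Taking absolute values keeps the variances of the associated Gaussian process and increases its covariances, so by Slepian's inequality it makes large suprema less likely. The proof turns this comparison into a partial coloring of the inputs.

**How is the basis maintained online?** During training the $m$ blocks are known whenever we compress, so we can take their coefficients directly from a sample and test the result.

A *list* consists of pairs $(z_j,c_j)\in\mathbb R^b\times[0,1]^m$. It represents the matrices $S=\sum_jz_jz_j^T$ and $F^{(i)}=\sum_jc_{j,i}z_jz_j^T$. For horizon $T$, set

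$$L=\lceil\log_2(2T)\rceil,\qquad \zeta=\frac{\epsilon}{24L},\qquad K=\Big\lceil\frac{16k\log(8(m+1)b)}{\lambda\zeta^2}\Big\rceil .$$

A list with $S=0$ is compressed by emptying it. Any other list is compressed as follows.

1. Put $\nu=\mathrm{tail}_k(S)/k$ and $N=S+\nu I$. Let $\Pi_0$ project onto the top $k$ eigenvectors of $S$.
2. Draw $K$ pairs independently with probabilities $\pi_j\propto z_j^TN^+z_j$, and divide each drawn vector by $\sqrt{K\pi_j}$. Let $\tilde S,\tilde F^{(i)}$ be the matrices of the new list. Repeat this step until
$$\pm(\tilde F-F)\preceq\zeta(F+\lambda N)\ \text{ for all }F\in\{S,F^{(1)},\dots,F^{(m)}\},\qquad \langle I-\Pi_0,\tilde S-S\rangle\le\zeta k\nu. \tag{3}$$
3. Multiply every vector by $\sqrt{(1+2\zeta)(1+2\zeta\lambda)}$. Replace every coefficient $c$ by $(c+2\zeta\lambda)/(1+2\zeta\lambda)$. Add $2\zeta\lambda\nu$ to a global scalar $\rho$.

---

**Algorithm 1** Block-Diagonal Adagrad with an Overcomplete Shared Basis

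---

Input: closed convex set $\mathcal K$, step size $\alpha$, bound $G>0$ on $\|x_t\|$.
Start with no lists, $\rho=0$, and $W_1$ the point of $\mathcal K$ of least Frobenius norm.
For $t=1,\dots,T$:

1. Play $W_t$, observe $(x_t,\delta_t)$, and create a level-$0$ list holding $(x_t,(\delta_{t,i}^2)_{i\le m})$.
2. While two lists have the same level, join them into one list of the next level. Compress it if it has more than $K$ pairs.
3. Let $B_t$ hold all stored vectors, and let the diagonal matrix $D_t^{(i)}$ hold their $i$-th coefficients. Define $\hat H_t^{(i)}=B_tD_t^{(i)}B_t^T+\rho I$.
4. Set $W_{t+1}=\arg\min_{W\in\mathcal K}\sum_{s\le t}\langle x_s\delta_s^T,W\rangle+\Psi_t(W)$, where $\Psi_t(W)=\frac1{2\alpha}\sum_iw_i^T(\hat H_t^{(i)}+G^2I)^{1/2}w_i$ and $w_i$ is column $i$ of $W$.

---

### 2.3 Regret Bound Analysis

In round $t$, an adversary who has seen the past chooses $x_t$ and a convex loss $\ell_t$. The vector $\delta_t$ is a subgradient of $\ell_t$ at $W_t^Tx_t$. For $U\in\mathcal K$ with columns $u_i$, let

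$$\mathrm{Regret}_T(U)=\sum_{t\le T}\big(\ell_t(W_t^Tx_t)-\ell_t(U^Tx_t)\big).$$

Let $H_t^{(i)}$ and $\Sigma_t$ be the sums over the first $t$ rounds, and let $M_t$ be given by (1) with $\Sigma=\Sigma_t$.

**Theorem 3** *Let $1\le k\le b$ and $\lambda,\epsilon\in(0,1]$. Algorithm 1 maintains its preconditioner in expected polynomial time using*

$$O\Big((b+m)\frac{k}{\lambda\epsilon^2}\log(2mb)\log^3(2T)\Big)$$

*numbers. With probability one, for all $t\le T$ and all $i$,*

$$H_t^{(i)}\preceq\hat H_t^{(i)}\preceq(1+\epsilon)H_t^{(i)}+\epsilon M_t, \tag{4}$$

*and for all $U\in\mathcal K$,*

$$\mathrm{Regret}_T(U)\le\frac1{2\alpha}\sum_iu_i^T\big((1+\epsilon)H_T^{(i)}+\epsilon M_T+G^2I\big)^{1/2}u_i+\alpha\sum_i\mathrm{Tr}\big((H_T^{(i)})^{1/2}\big).$$

Setting $\epsilon=0$ in the last expression gives the usual bound for exact block-diagonal Adagrad in dual-averaging form [2]. Like that method, Algorithm 1 also stores the sum of the gradients.

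### 2.4 Comparison with Other Methods

Table 1: Preconditioner memory for a layer with $b$ inputs and $m$ neurons.

| Method | Memory | Approximation of block $i$ |
|---|---|---|
| Exact blocks | $mb^2$ | exact |
| Frequent Directions per block [11] | $mbk$ | additive error $\mathrm{tail}_k(H^{(i)})/k$ |
| Shampoo [4] | $b^2+m^2$ | all blocks proportional |
| Sketchy [5] | $(b+m)k$ | all blocks proportional |
| Yen et al. [1] | $bk+mk^2$ | tail bound with a run-dependent quality factor |
| Algorithm 1 | $\tilde O\big((b+m)k/(\lambda\epsilon^2)\big)$ | (4), on every sequence |

For fixed $\lambda$ and $\epsilon$, Algorithm 1 has the memory of Sketchy up to logarithms and a separate guarantee for each neuron. When $m=b$, memory proportional to the number of parameters supports rank $\sqrt b$ in [1], and rank $b/\mathrm{polylog}(bT)$ here.

## 3 Lower Bounds

### 3.1 Size of the Basis

**Theorem 4** *(a) Let $\epsilon\le1/6$, let $\kappa\ge1$ be an integer, and let $b\ge\kappa/\epsilon^2$ be a power of $4$. There are inputs in $\mathbb R^b$ with the following property for $M=\Sigma/\kappa$. Any linear space of matrices that contains an approximation to every $H(f)$ in the sense of (2) has dimension at least $r/(256\epsilon^2)$.*

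*(b) For $\epsilon=1/2$ and arbitrarily large $r$, there are inputs and a matrix $M$ for which any basis made of inputs that satisfies (2) for all $f$ has $\Omega(r\log r)$ columns.*

Part (a) with $\kappa=1$ shows that Theorem 1 is optimal, even against arbitrary shared matrices. In particular, overcompleteness is necessary for small $\epsilon$. This applies to EKFAC [12] and SOAP [13], whose diagonal blocks lie in a space of dimension $b$. Part (b) shows that, for fixed $\epsilon\le1/2$, Theorem 2 is optimal among bases made of inputs.

### 3.2 Memory

**Theorem 5** *Let $\epsilon\le1/25$, $2\le k\le b/2$ and $T\ge k/\lambda$. Consider any sketch from which matrices satisfying (4) at time $T$, for all $i$, can be recovered with probability $2/3$.*

*(a) If $k/\lambda\le b/2$, the sketch needs $\Omega((b+m)k/\lambda)$ bits.*

*(b) Even for inputs of rank at most $k$, it needs $\Omega\big((b+m)k+k^2\min\{m,1/\lambda\}\big)$ bits.*

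Up to logarithms and word size, part (a) matches Theorem 3 for fixed $\epsilon$.

Part (b) is matched offline in the same sense. Store an orthonormal basis of the input span, and store the $\tilde O(k/\lambda)$ vectors of Theorem 2 in those coordinates. Then sparsify each block, and $\Sigma$, to $O(k)$ of these vectors by [6]. If $m\le1/\lambda$, store dense $k\times k$ blocks instead. Thus the $mk^2$ term of [1] is necessary when $\lambda\le1/m$, while for constant $\lambda$ the cost $k^2$ is paid once per layer.

## 4 Related Work

**Structured preconditioners.** Per-neuron blocks appear in [14], and the shared basis is due to [1]. Kronecker methods [4, 12, 13] and sketched methods [5, 15] reduce memory in other ways. Algorithm 1 combines ridge leverage sampling [9] with merge-and-reduce [10], whose robustness to adaptive inputs is discussed in [16]. Theorem 5 is a packing argument of the kind used for a single covariance matrix [11].

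**Sparsification.** Batson, Spielman and Srivastava [6] sparsify one sum of rank-one matrices to $O(b/\epsilon^2)$ terms, and [17] replaces $b$ by the stable rank. For $m$ given blocks, matrix concentration [8] and a union bound give $O(r\epsilon^{-2}\log(mb))$ terms. Algorithm 1 uses this elementary fact. It cannot give a universal basis, because sampled coefficients vanish for a neuron that avoids the sample.

The set of all $H(f)$ is a zonotope, which Aubrun and Lancien [18] studied for quantum measurements. They approximate it multiplicatively with $O(b^2\log b)$ generators, and the theorem of Reis and Rothvoss [7] removes the logarithm. That notion of error is stronger than ours and requires $\Omega(b^2)$ generators. For graphs, Theorem 1 says that a graph on $b$ vertices has $O(b/\epsilon^2)$ edges whose reweightings approximate the Laplacian of every subgraph, up to $\epsilon$ times the Laplacian of the graph.

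**Proof techniques.** The proof of Theorem 1 follows the outline of [7]: obtain a one-sided probability bound from separate convexity, symmetrize it using all coordinate subsets, and iterate a partial coloring as in [19]. Our additional step is a Gaussian comparison in doubled coordinates, which transfers a bound for one matrix to the whole zonotope. Rounding with a random linear objective is due to Eldan and Singh [20]. The proof of Theorem 2 uses double sampling [21], perceptron encodings [22] and Gaussian perturbation as in PAC-Bayes margin bounds [23]. We pay for all scales from a single potential.

## 5 Conclusions

The blocks of a layer can share a basis because they share their inputs, whatever the rank of those inputs. A basis of linear size makes all possible blocks approximately diagonal. With damping by the second moment of the inputs, per-neuron preconditioning needs memory linear in the rank. Without damping it needs quadratic memory.

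## Limitation

The results concern per-example second moments in layers without weight sharing. The implementation in [1] squares minibatch gradients. For independent examples, the expected square of a minibatch gradient is a multiple of the per-example moment plus a rank-one term, but we do not approximate its realized value. We do not improve the time per step, the constants are large, and we report no experiments. The basis of Theorem 1 that serves all $f$ is only shown to exist. The dependence on $\epsilon$ in Theorem 2 is tight only up to logarithms.

## 6 Appendix

### 6.1 Proof of Theorem 1

For a compact convex set $\mathcal S$, let $h_{\mathcal S}$ be its support function, $\mathcal S^\circ$ its polar, and $\mathcal S_J$ its projection onto the coordinates indexed by $J$. We use three classical inequalities [24].

- **Slepian.** If centered continuous Gaussian processes $X,Y$ on a compact set have equal variances and $\mathbb EX_aX_{a'}\ge\mathbb EY_aY_{a'}$ for all $a,a'$, then $\Pr[\sup X\le u]\ge\Pr[\sup Y\le u]$.
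- **Blaschke–Santaló.** A symmetric convex body $\mathcal S\subset\mathbb R^{2j}$ has $\mathrm{Vol}(\mathcal S)\mathrm{Vol}(\mathcal S^\circ)\le(\pi^j/j!)^2\le(\pi e/j)^{2j}$.
- **Rogers–Shephard.** A compact convex $\mathcal S\subset\mathbb R^j$ has $\mathrm{Vol}(\mathcal S-\mathcal S)\le4^j\,\mathrm{Vol}(\mathcal S)$.

Throughout, $A_1,\dots,A_n$ are PSD, $\Delta$ is symmetric, and $\gamma_t,\gamma_t'$ are independent standard Gaussians.

**Lemma 1** *For $u>0$, $\ \Pr[\sum_t\gamma_tA_t\preceq uI]\ge\exp\big(-2\sum_t(\mathrm{Tr}A_t)^2/u^2\big)$.*

**Proof of Lemma 1.** Let $F(y)=\det(I-\sum_ty_tA_t/u)$ when this matrix is positive definite, and $F(y)=0$ otherwise. As a function of one coordinate $y_t$, either $F$ vanishes identically or it is a positive multiple of $\prod_j(1-(y_t-y_t^0)\mu_j)_+$ with all $\mu_j\ge0$. Here $y_t^0$ is any value at which the matrix is positive definite. A product of nonnegative, nonincreasing convex functions is convex. Jensen's inequality, applied one coordinate at a time, gives $\mathbb EF(\gamma)\ge F(0)=1$.

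Also $F(y)\le\exp(-\sum_ty_t\mathrm{Tr}A_t/u)$. By Cauchy–Schwarz,

$$1\le\Pr[F(\gamma)>0]\cdot\mathbb EF(\gamma)^2\le\Pr[F(\gamma)>0]\cdot\exp\Big(2\sum_t(\mathrm{Tr}A_t)^2/u^2\Big).\qquad\square$$

Define $\mathcal A=\mathrm{conv}\{(|\langle A_t,\Delta\rangle|)_{t\le n}:\|\Delta\|_*\le1\}\subset\mathbb R^n$.

**Lemma 2** *If $\sum_tA_t\preceq I$ and $\mathrm{Tr}A_t\le\eta^2\le1$ for all $t$, then $\mathrm{Vol}(\mathcal A)\le(C_1\eta/n)^n$ for an absolute constant $C_1$.*

**Proof of Lemma 2.** Let $P,Q$ range over PSD matrices with $\mathrm{Tr}(P+Q)\le1$, so that $P-Q$ ranges over the nuclear-norm ball. Write $p_t=\langle A_t,P\rangle$ and $q_t=\langle A_t,Q\rangle$. In $(\mathbb R^2)^n$ define

$$\mathcal D=\mathrm{conv}\big\{(|p_t-q_t|,\ p_t+q_t)_{t\le n}\big\}+\big(\{0\}\times[0,\eta/n]\big)^n .$$

The projection of $\mathcal D$ onto the first components is $\mathcal A$, and each fiber contains a cube of side $\eta/n$. Hence

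$$\mathrm{Vol}(\mathcal D)\ge(\eta/n)^n\,\mathrm{Vol}(\mathcal A). \tag{5}$$

Every $y\in\mathcal D$ satisfies $\sum_t\|y_t\|\le3$.

*Step 1: Gaussian comparison.* Fix $J\subseteq[n]$ of size $j\ge1$, and consider

$$X_{P,Q}=\sum_{t\in J}\big(\gamma_t|p_t-q_t|+\gamma_t'(p_t+q_t)\big),\qquad Y_{P,Q}=\sum_{t\in J}\big(\gamma_t(p_t-q_t)+\gamma_t'(p_t+q_t)\big).$$

The variances agree, and the covariances of $X$ are at least those of $Y$. Moreover,

$$Y_{P,Q}=\Big\langle\sum_{t\in J}(\gamma_t'+\gamma_t)A_t,\,P\Big\rangle+\Big\langle\sum_{t\in J}(\gamma_t'-\gamma_t)A_t,\,Q\Big\rangle ,$$

and the two random matrices are independent. Slepian's inequality and Lemma 1 with $u=3\eta/\sqrt2$ give

$$\Pr[\sup X\le3\eta]\ge\Pr[\sup Y\le3\eta]\ge e^{-8j\eta^2/9}\ge e^{-j\eta^2}.$$

By Markov's inequality, $\Pr[\sum_{t\in J}|\gamma_t'|>4j]\le(2e^{1/2})^je^{-4j}\le\frac14e^{-j}$. With $\Gamma=(\gamma_t,\gamma_t')_{t\in J}$, we obtain

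$$\Pr\big[h_{\mathcal D_J}(\Gamma)\le7\eta\big]\ge\tfrac34e^{-j\eta^2}. \tag{6}$$

*Step 2: from (6) to volume.* Let $c_0=52\pi e$ and $C_0=12c_0$. We show by induction on $j=|J|$ that

$$\mathrm{Vol}(\mathcal D_J)\le(C_0\eta/j)^{2j}.$$

Assume that this volume is positive. We have $\int\mathrm{Vol}(\mathcal D_J\cap(2y-\mathcal D_J))\,dy=4^{-j}\mathrm{Vol}(\mathcal D_J)^2$, and the integrand is supported on $\mathcal D_J$. So there are $y\in\mathcal D_J$ and a symmetric convex body $\mathcal S$ with

$$y+\mathcal S\subseteq\mathcal D_J,\qquad \mathrm{Vol}(\mathcal S)\ge4^{-j}\mathrm{Vol}(\mathcal D_J).$$

Let $J_1$ consist of the $j_1=\lceil j/2\rceil$ indices with the smallest $\|y_t\|$. Let $J_2$ consist of the other $j_2$ indices. On $J_1$ we have $\|y_t\|\le6/j$, so $\|y_{J_1}\|^2\le18/j$. Taking $\Gamma$ on $J_1$, the Gaussian tail bound gives

$$\Pr[\langle\Gamma,y_{J_1}\rangle<-6\eta]\le\tfrac12e^{-j\eta^2}.$$

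Since $h_{\mathcal D_{J_1}}(\Gamma)\ge\langle\Gamma,y_{J_1}\rangle+h_{\mathcal S_{J_1}}(\Gamma)$, inequality (6) for $J_1$ yields $\Pr[\Gamma\in13\eta\,(\mathcal S_{J_1})^\circ]\ge\frac14e^{-j_1}$. The density of $\Gamma$ is at most $(2\pi)^{-j_1}$, so $\mathrm{Vol}((\mathcal S_{J_1})^\circ)\ge\frac14(13\eta)^{-2j_1}$. By Blaschke–Santaló,

$$\mathrm{Vol}(\mathcal S_{J_1})\le4(13\pi e\eta/j_1)^{2j_1}\le(c_0\eta/j)^{2j_1}.$$

If $j\ge2$, then $j_2\ge j/3$, and induction gives $\mathrm{Vol}(\mathcal S_{J_2})\le\mathrm{Vol}(\mathcal D_{J_2})\le(3C_0\eta/j)^{2j_2}$. If $j=1$, this factor is $1$. As $\mathcal S\subseteq\mathcal S_{J_1}\times\mathcal S_{J_2}$,

$$\mathrm{Vol}(\mathcal D_J)\le12^j\,c_0^{2j_1}C_0^{2j_2}(\eta/j)^{2j}\le(C_0\eta/j)^{2j}.$$

Taking $J=[n]$ and using (5) proves the lemma with $C_1=C_0^2$. $\square$

**Lemma 3** *Assume the hypotheses of Lemma 2. Let $\phi$ be an even function on $\mathbb R^n$ with $\phi(0)=0$ that is a supremum of affine functions with slopes in $\mathcal B=\mathcal A-\mathcal A$. Then some $s\in[-1,1]^n$ has $\phi(s)\le64C_1\eta$ and at least $n/4$ coordinates equal to $-1$.*

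**Proof of Lemma 3.** Let $a=64C_1\eta/n$, and draw $\xi$ uniformly from $[-a,a]^n$. For $|J|=j\ge n/2$, apply Lemma 2 to the matrices indexed by $J$. With Rogers–Shephard this gives $\mathrm{Vol}(\mathcal B_J)\le(8C_1\eta/n)^j$, so $\Pr[\xi_J\in\mathcal B_J]\le16^{-j}\le4^{-n}$. With probability at least $1/2$, we therefore have $\xi_J\notin\mathcal B_J$ for every such $J$.

Let $s$ maximize $\langle\xi,s\rangle-\phi(s)$ over $[-1,1]^n$. Comparing with the origin gives $\phi(s)\le an$. By optimality, $\xi$ agrees with a subgradient of $\phi$ on $J=\{t:|s_t|<1\}$. All subgradients lie in $\mathcal B$, so $|J|<n/2$. One of $s$ and $-s$ is as required. $\square$

**Proof of Theorem 1.** Put $A_t=M^{-1/2}x_tx_t^TM^{-1/2}$, so that $\sum_tA_t\preceq I$ and $\sum_t\mathrm{Tr}A_t\le r$. We construct $w\ge0$ with $O(r/\epsilon^2)$ nonzero entries such that

$$\Big|\sum_t(w_t-1)\,|\langle A_t,\Delta\rangle|\Big|\le\epsilon\|\Delta\|_*\quad\text{for all }\Delta. \tag{7}$$

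To control traces, we prove (7) for the block matrices $\bar A_t=A_t\oplus(\mathrm{Tr}A_t/r)$. This implies it for $A_t$. Note that $\sum_t\bar A_t\preceq I$ and $\mathrm{Tr}\bar A_t\le2\mathrm{Tr}A_t$.

Start with $w=\mathbf 1$. Suppose that $w$ has $N>C_2r/\epsilon^2$ nonzero entries and satisfies (7) for $\bar A_t$ with error at most $1$. Testing with rank-one PSD matrices $\Delta$ gives $\sum_tw_t\bar A_t\preceq2I$. Its last diagonal entry gives $\sum_tw_t\mathrm{Tr}\bar A_t\le4r$.

Within the support of $w$, take the $\lceil N/2\rceil$ matrices $w_t\bar A_t/2$ of smallest trace. They satisfy the hypotheses of Lemma 2 with $\eta=2\sqrt{r/N}$. Apply Lemma 3 to them with $\phi(s)=\max_{v\in\mathcal A}|\langle v,s\rangle|$, and multiply their weights by $1+s_t$. This removes at least $N/8$ indices and adds at most $256C_1\sqrt{r/N}$ to the error.

Repeat until $N\le C_2r/\epsilon^2$. The errors are dominated by a geometric series, whose sum is at most $\epsilon$ when $C_2$ is a large constant. This proves (7).

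Let $Z_w=\{\sum_ty_tA_t:0\le y\le w\}$. Its support function is

$$h_{Z_w}(\Delta)=\tfrac12\sum_tw_t|\langle A_t,\Delta\rangle|+\tfrac12\Big\langle\sum_tw_tA_t,\Delta\Big\rangle .$$

Inequality (7) also gives $\|\sum_t(w_t-1)A_t\|_2\le\epsilon$. Therefore $|h_{Z_w}(\Delta)-h_{Z_{\mathbf 1}}(\Delta)|\le\epsilon\|\Delta\|_*$, and every point of $Z_{\mathbf 1}$ is within spectral distance $\epsilon$ of $Z_w$. Take the vectors $\sqrt{w_t}\,x_t$ with $w_t>0$ as the columns of $B$.

*An explicit list of blocks.* Maintain coefficients $f^{(i)}\in[0,1]^n$ relative to the current weights. In one round, let $A_t'$ be the selected matrices $w_t\bar A_t/2$, and define $Z'$ from them as above. Use instead

$$\phi(s)=\max\Big\{\Big\|\sum_ts_tA_t'\Big\|_2,\ \max_{i,\pm}\ \mathrm{dist}\Big(\sum_tf_t^{(i)}A_t',\ Z'_{\mathbf 1\pm s}\Big)\Big\},$$

where the distance is spectral. On the cube,

$$\mathrm{dist}(H,Z'_{\mathbf 1+s})=\max_{\|\Delta\|_*\le1}\Big(\langle H,\Delta\rangle-\sum_t(1+s_t)\langle A_t',\Delta\rangle_+\Big),$$

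and we use this formula to extend $\phi$ to all $s$. The slopes lie in $\mathcal B$, because $(p-q)_+=\frac12(|p-q|+p)-\frac12q$ and $\mathcal A$ contains $0$, $p$, $q$ and $|p-q|$.

The maximization in Lemma 3 is now a semidefinite program in $s$ and the coefficient vectors $y^{(i,\pm)}$. It succeeds with probability at least $1/2$, and success can be checked. After choosing the sign of $s$, set $f_t^{(i)}=y_t^{(i,+)}/(1+s_t)$ on the selected indices that survive. The errors add up as before, over $O(\log n)$ rounds. $\square$

### 6.2 Proof of Theorem 2

Let $\theta_l=2^{-l}$ for $l\ge1$. For PSD matrices $P,Q$, write $p(z)=z^TPz$ and $q(z)=z^TQz$. The first lemma guesses an unknown quadratic form at every scale, with a bound on the total cost.

**Lemma 4** *Let $z_1,\dots,z_N$ be unit vectors, with $N\ge2$, and let $\zeta\in(0,1/2]$. There are random vectors $\hat q^{(l)}\in\mathbb R^N$, $l\ge1$, such that for every PSD $Q$ with $\mathrm{Tr}Q\le1$, the numbers*

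$$\Lambda_l(Q)=-\log\Pr\Big[e^{-3\zeta}\le\frac{\hat q_j^{(l)}}{q(z_j)+\theta_l^2}\le e^{3\zeta}\text{ for all }j\Big]$$

*satisfy $\sum_l\theta_l^2\Lambda_l(Q)\le C\zeta^{-2}\log(1/\zeta)\log N$.*

**Proof of Lemma 4.** Let $d=\lceil C\zeta^{-2}\log N\rceil$, and let $\Gamma\in\mathbb R^{b\times d}$ have independent $\mathcal N(0,1/d)$ entries. Fix $\theta>0$ and vectors $a_j\in\mathbb R^d$. Gaussian and chi-square tail bounds show that, with probability at least $1/2$,

$$e^{-\zeta}\le\frac{\|a_j\pm\theta\,\Gamma^Tz_j\|^2}{\|a_j\|^2+\theta^2}\le e^{\zeta}\quad\text{for all $j$ and both signs.} \tag{8}$$

Let $\Omega$ be a $\frac12$-net of the unit sphere of $\mathbb R^d$ with $|\Omega|\le5^d$. A *step of scale $l$* adds a matrix $\frac12\theta_lz_j\omega^T$ with $j\le N$ and $\omega\in\Omega$.

To generate $\hat q^{(l)}$, start from the zero matrix. For each $i=1,\dots,l$, choose an integer $v\ge0$ with probability $2^{-v-1}$ and make $v$ uniformly random steps of scale $i$. Call the result $U'$, and set $\hat q_j^{(l)}=\|(U'+\theta_l\Gamma)^Tz_j\|^2$.

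Now fix $Q$. The chi-square bound and Markov's inequality give a realization $U$ of $Q^{1/2}\Gamma$ with $\|U\|_F^2\le4$ and with $\|U^Tz_j\|^2$ within a factor $e^{\pm\zeta}$ of $q(z_j)$ for all $j$.

We approximate $U$ greedily by a matrix $V$, starting from $V=0$, in stages $l=1,2,\dots$. While some $j$ has $\|(U-V)^Tz_j\|>\theta_l$, make a step of scale $l$ with this $j$ and with $\langle\omega,(U-V)^Tz_j\rangle\ge\theta_l/2$. Each step lowers $\|U-V\|_F^2$ by at least $\theta_l^2/4$.

Let $U_l$ be the matrix after stage $l$. Let $n_l$ be the number of steps in that stage, and $\beta_l$ the total decrease during it. Then

$$n_l\theta_l^2\le4\beta_l,\qquad\sum_l\beta_l\le4,\qquad\|(U-U_l)^Tz_j\|\le\theta_l\ \text{ for all }j.$$

Put $h=\lceil\log_2(1/\zeta)\rceil$ and $V_l=U_{l+h}-U_l$. Expanding $V_l$ into its steps gives $2|\langle V_l,U-U_{l+h}\rangle|\le\sum_{l<i\le l+h}n_i\theta_i^2$. Hence

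$$\|V_l\|_F^2=\sum_{l<i\le l+h}\beta_i-2\langle V_l,U-U_{l+h}\rangle\le5\sum_{l<i\le l+h}\beta_i .$$

Let $\mathcal G$ be the set of matrices $\Gamma$ satisfying (8) with $\theta=\theta_l$ and $a_j=U_{l+h}^Tz_j$. The function $a\mapsto\log(a^2+\theta_l^2)$ is $\theta_l^{-1}$-Lipschitz, and $\theta_{l+h}\le\zeta\theta_l$. So the event defining $\Lambda_l(Q)$ holds whenever $U'=U_l$ and $\Gamma\in\mathcal G+V_l/\theta_l$.

The set $\mathcal G$ is symmetric. Averaging the Gaussian density ratio at $\pm\Gamma$ shows that its translate has probability at least $\frac12\exp(-d\|V_l\|_F^2/(2\theta_l^2))$. Therefore

$$\Lambda_l(Q)\le(l+1)\log2+\log(2N5^d)\sum_{i\le l}n_i+\frac{d\,\|V_l\|_F^2}{2\theta_l^2}.$$

Multiply by $\theta_l^2$ and sum over $l$. The three terms contribute $O(1)$, $O(d)$ and $O(dh)$. $\square$

**Lemma 5** *Let $z$ be a random unit vector with finite support, let $z_1,\dots,z_K$ be independent copies with $K\ge2$, and let $\mu\in(0,1)$. With probability at least $1-2/K^2$, all PSD $P,Q$ of trace at most $1$ with $q(z_j)\le p(z_j)$ for $j\le K$ satisfy*

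$$\mathbb E\big[q(z)\,\mathbf 1\{p(z)<(1-\mu)q(z)\}\big]\le\frac{C\log(2/\mu)\log K}{\mu^2K}.$$

**Proof of Lemma 5.** Write $\varphi=q\,\mathbf 1\{p<(1-\mu)q\}\in[0,1]$. Generate the sample together with an independent ghost sample as follows. Draw $K$ pairs of vectors, and let a fair coin assign one vector of each pair to the sample. Condition on the $N=2K$ vectors, and apply Lemma 4 with $\zeta=\mu/40$.

Define a random set $E\subseteq[N]$, independent of the coins. Choose $l$ with probability $2^{-l}$, draw independent copies $\hat q,\hat p$ of $\hat q^{(l)}$, and let $E=\{j:\hat q_j>e^{6\zeta}\hat p_j\}$. A fixed set $E$ misses the sample with probability at most $2^{-|E|}$. By Markov's inequality, except with probability $K^{-2}$ over the coins,

$$\mathbb E_E\big[2^{|E|}\,\mathbf 1\{E\text{ misses the sample}\}\big]\le K^2. \tag{9}$$

Assume (9), and let $P,Q$ satisfy $q\le p$ on the sample. Put

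$$E_l=\{j\le N:\varphi(z_j)>0,\ \theta_l^2<q(z_j)\le4\theta_l^2\}.$$

The ratio $(q+\theta_l^2)/(p+\theta_l^2)$ is at most $1$ on the sample. On $E_l$ it exceeds $1+\mu/2>e^{12\zeta}$.

Suppose that scale $l$ is chosen and that both guesses are accurate in the sense of Lemma 4. Then $E$ contains $E_l$ and misses the sample. By (9),

$$2^{|E_l|}\,2^{-l}\,e^{-\Lambda_l(P)-\Lambda_l(Q)}\le K^2 .$$

It follows that

$$\sum_{j\le N}\varphi(z_j)\le\sum_l4\theta_l^2|E_l|\le\Theta:=C\mu^{-2}\log(2/\mu)\log K,$$

and we may take $\Theta\ge4$.

Finally, suppose that a sample admits $P,Q$ with $q\le p$ on it and $\mathbb E\varphi>2\Theta/K$. By Chebyshev's inequality, the sum of $\varphi$ over the ghost sample exceeds $\Theta$ with probability at least $1/2$, and then (9) fails. Such samples therefore have probability at most $2/K^2$. $\square$

**Proof of Theorem 2.** After a change of variables, $M=I$. Let $z=x_t/\|x_t\|$ with probability proportional to $\|x_t\|^2$. Apply Lemma 5 to each $\mu\in\{\epsilon,2\epsilon,4\epsilon,\dots\}\cap(0,1)$. There are at most $K/2$ such values, so all the conclusions hold with probability at least $1-1/K$.

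Suppose that they hold but that (2) has no solution for some $f$. Put $R=H(f)+I$. The closed cone generated by the matrices $z_jz_j^T$ is then disjoint from the compact convex set $\{Y:\pm(Y-H(f))\preceq\epsilon R\}$. Separation gives a symmetric $\Delta$ with

$$z_j^T\Delta z_j\le0\ \text{ for all }j,\qquad\langle\Delta,H(f)\rangle>\epsilon\|R^{1/2}\Delta R^{1/2}\|_* .$$

Split $R^{1/2}\Delta R^{1/2}$ into its positive and negative parts, and conjugate back. This writes $\Delta=Q-P$ with $P,Q$ PSD and $\|R^{1/2}\Delta R^{1/2}\|_*=\langle P+Q,R\rangle$. Rescale so that $\mathrm{Tr}(P+Q)=1$. Then $q\le p$ on the sample, and

$$\epsilon<\sum_tf_t\big[(1-\epsilon)q(x_t)-(1+\epsilon)p(x_t)\big]\le r\,\mathbb E\big((1-\epsilon)q(z)-p(z)\big)_+ .$$

Pointwise, $((1-\epsilon)q-p)_+\le\sum_\mu\mu\,q\,\mathbf 1\{p<(1-\mu)q\}$. Lemma 5 now gives

$$\epsilon<\frac{Cr\log(2/\epsilon)\log K}{\epsilon K},$$

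which contradicts the choice of $K$. $\square$

### 6.3 Proof of Theorem 3

For a rank-$k$ orthogonal projection $\Pi$, define the linear map

$$\mathcal M(S)=\lambda\big(S+\langle I-\Pi,S\rangle I/k\big).$$

**Lemma 6** *Each trial in a compression passes (3) with probability at least $1/2$. Let $S'$ and $F'$ be the matrices that replace $S$ and a block $F$. Then, for every $\Pi$,*

$$\mathcal M(S')\preceq e^{12\zeta}\mathcal M(S),\qquad F\preceq F'+2\zeta\lambda\nu I\preceq e^{3\zeta}F+6\zeta\mathcal M(S). \tag{10}$$

**Proof of Lemma 6.** If $\nu=0$, work in the range of $S$. The scores $z_j^TN^+z_j$ sum to at most $2k$, as in (1).

After whitening by $F+\lambda N$, each sampled term of $\tilde F$ is PSD with norm at most $2k/(\lambda K)$, and the mean of their sum is at most $I$. The matrix Bernstein inequality [8] bounds the failure probability for each $F$ by $2b\exp(-\zeta^2\lambda K/(6k))$. These probabilities sum to at most $1/4$.

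On the range of $I-\Pi_0$, the eigenvalues of $N$ are at most $2k\nu$. So each sampled term of $\langle I-\Pi_0,\tilde S\rangle$ is at most $4k^2\nu/K$, while the sum has mean $k\nu$. By Chebyshev's inequality, the last test in (3) fails with probability at most $4k/(K\zeta^2)\le1/4$.

Now assume (3). Let $E=\tilde S-S$, so that $\pm E\preceq\zeta(2S+\nu I)$. Let $\tau=\langle I-\Pi,S\rangle\ge k\nu$. Let $\Pi_1$ project onto the sum of the ranges of $\Pi$ and $\Pi_0$. Then

$$I-\Pi=(I-\Pi_0)-(\Pi_1-\Pi_0)+(\Pi_1-\Pi).$$

The last two projections have rank at most $k$, and are dominated by $I-\Pi_0$ and $I-\Pi$ respectively. Hence

$$\langle I-\Pi,E\rangle\le\zeta k\nu+3\zeta k\nu+\zeta(2\tau+k\nu)\le7\zeta\tau ,$$

and so $\mathcal M(\tilde S)\preceq(1+8\zeta)\mathcal M(S)$. Since $S'=(1+2\zeta)(1+2\zeta\lambda)\tilde S$, the first claim in (10) follows.

Next, $F'=(1+2\zeta)(\tilde F+2\zeta\lambda\tilde S)$. By (3),

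$$\tilde F+2\zeta\lambda\tilde S\succeq(1-\zeta)F+\zeta\lambda(1-4\zeta)S-\zeta\lambda(1+2\zeta)\nu I.$$

As $\zeta\le1/24$, this gives the lower bound in (10). The upper bound follows from $\tilde F\preceq(1+\zeta)F+\zeta\lambda N$, $\ \tilde S\preceq(1+2\zeta)N$ and $\lambda N\preceq\mathcal M(S)$. $\square$

**Proof of Theorem 3.** Between rounds there are at most $L$ lists, each with at most $K$ pairs. The tests in (3) can be run one block at a time in the span of the list, with $O(bK)$ working memory. This gives the memory bound, and Lemma 6 gives the time bound.

Set $\hat H_0^{(i)}=0$. By (10), a compression never decreases a preconditioner. Thus $\hat H_t^{(i)}\succeq\hat H_{t-1}^{(i)}+g_t^{(i)}(g_t^{(i)})^T$, which gives the lower bound in (4).

Fix $i$ and $\Pi$. For a list $v$, let $H_v$ and $\Sigma_v$ be the exact sums over the examples it summarizes. Let $\hat H_v$ be its matrix $F^{(i)}$, plus the identity times all the increments of $\rho$ made in forming it. By (10) and induction on the level $l$ of $v$,

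$$\mathcal M(S_v)\preceq e^{12\zeta l}\mathcal M(\Sigma_v),\qquad\hat H_v\preceq e^{12\zeta l}\big(H_v+6\zeta l\,\mathcal M(\Sigma_v)\big).$$

Sum over the current lists and use $l\le L$. This gives $\hat H_t^{(i)}\preceq e^{\epsilon/2}\big(H_t^{(i)}+\frac\epsilon4\mathcal M(\Sigma_t)\big)$. The bound holds for all $\Pi$ on every run. Taking $\Pi$ to be the top eigenprojection of $\Sigma_t$ makes $\mathcal M(\Sigma_t)=M_t$ and proves (4).

For the regret, let $\Phi_t$ be the minimum value in step 4 of Algorithm 1, and let $\Phi_0=\min_{\mathcal K}\Psi_0\ge0$. The square root is operator monotone, so $\Psi_t\ge\Psi_{t-1}$. Strong convexity of $\Psi_{t-1}$ then gives

$$\Phi_t\ge\Phi_{t-1}+\langle x_t\delta_t^T,W_t\rangle-\frac\alpha2\sum_i(g_t^{(i)})^T(\hat H_{t-1}^{(i)}+G^2I)^{-1/2}g_t^{(i)}.$$

We have $\hat H_{t-1}^{(i)}+G^2I\succeq H_t^{(i)}$. By Lemma 10 of [2], with pseudoinverses,

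$$\sum_t(g_t^{(i)})^T(H_t^{(i)})^{-1/2}g_t^{(i)}\le2\,\mathrm{Tr}\big((H_T^{(i)})^{1/2}\big).$$

Finally, $\Phi_T\le\sum_t\langle x_t\delta_t^T,U\rangle+\Psi_T(U)$. Summing over $t$ and using convexity of the losses gives

$$\mathrm{Regret}_T(U)\le\Psi_T(U)+\alpha\sum_i\mathrm{Tr}\big((H_T^{(i)})^{1/2}\big).$$

Bounding $\Psi_T(U)$ by (4) completes the proof. $\square$

### 6.4 Proof of Theorem 4

**(a)** Let $\ell=\lfloor1/(32\epsilon^2)\rfloor\ge1/(64\epsilon^2)$. When $b$ is a power of $4$, the space $\mathbb R^b$ has $b/2+1$ mutually unbiased orthonormal bases [25]. This means that vectors from different bases have squared inner product $1/b$.

Take as inputs the vectors of $\kappa\ell$ such bases, arranged in $\kappa$ groups of $\ell$ bases. Then $M=\ell I$ and $r=\kappa b$.

The traceless matrices that are diagonal in a given basis form a space of dimension $b-1$. By unbiasedness these spaces are mutually orthogonal. Let $\mathcal W$ be their sum.

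Choose a group uniformly at random, and independently choose a uniformly random half of each basis in it. Let $f$ indicate the chosen inputs. Then

$$H(f)=\tfrac\ell2I+Y,\qquad Y\in\mathcal W,\qquad\|Y\|_F^2=\ell b/4.$$

By independence and permutation symmetry, the second moment of $Y$ is a multiple of the identity on $\mathcal W$. For any linear space $\mathcal V$, projecting onto $\mathcal W$ therefore gives

$$\mathbb E\min_{V\in\mathcal V}\|H(f)-V\|_F^2\ge\frac{\ell b}4\Big(1-\frac{\dim\mathcal V}{\kappa\ell(b-1)}\Big).$$

Since $H(f)\preceq\ell I$, condition (2) bounds the left side by $4\epsilon^2\ell^2b\le\ell b/8$. Hence $\dim\mathcal V\ge\kappa\ell(b-1)/2\ge r/(256\epsilon^2)$.

**(b)** Take the inputs $e_i-e_j$ for the edges of the complete bipartite graph with $N$ vertices on each side. Let $s=\lfloor\frac12\log_2N\rfloor$ and $M=(s/2)I$, so that $r=4N^2/s$.

Suppose that the basis uses at most $N^2/2$ edges. A bipartite graph on these vertices with no complete $s\times s$ subgraph has at most $(s-1)^{1/s}N^{2-1/s}+sN$ edges [26]. For large $N$ this is less than $N^2/2$. So there are sets $U,V$ of size $s$, on opposite sides, with no basis edge between them.

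Let $f$ indicate the edges between $U$ and $V$, and put $v_\pm=\mathbf 1_U\pm\mathbf 1_V$. Every matrix $BDB^T$ has the same quadratic form at $v_+$ and at $v_-$. The quadratic form of $H(f)$ is $0$ at $v_+$ and $4s^2$ at $v_-$. Condition (2) would make the common value at most $s^2/2$ and at least $3s^2/2$, which is impossible. Hence $K>N^2/2=rs/8=\Omega(r\log r)$. $\square$

### 6.5 Proof of Theorem 5

In each family below, $H^{(i)}\preceq I$ and $M_T\preceq2I$. So (4) determines every block to spectral error $3\epsilon<1/8$. Any two instances in a family differ by at least $1/4$ in some block. The sketch therefore identifies the instance with probability $2/3$, and needs at least $\log_2(\frac23|\text{family}|)$ bits. Streams are padded with zeros to length $T$.

Let $n\le\min\{k/\lambda,b/2\}$.

1. The spectral unit ball of $\mathbb R^{(b-n)\times n}$ contains $2^{n(b-n)}$ matrices $Y$ at pairwise distance at least $1/2$, by comparing volumes. Use the columns of $\frac1{\sqrt2}\begin{bmatrix}I\\Y\end{bmatrix}$ as inputs, with all signals equal to $1$. This family needs $\Omega(bn)$ bits.
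2. Use the inputs $e_1,\dots,e_n$ with arbitrary signals in $\{0,1\}$. This family needs $\Omega(mn)$ bits.
3. Give each of $\min\{m,\lfloor1/\lambda\rfloor\}$ neurons its own instance of the first family, built inside $\mathbb R^k$ with $\lfloor k/2\rfloor$ inputs. Each of these neurons has signal $1$ on its own inputs, and all other signals are $0$. Then $\mathrm{tail}_k(\Sigma)=0$ and $\lambda\Sigma\preceq I$. This family needs $\Omega(k^2\min\{m,1/\lambda\})$ bits.

The first two families with $n=\lfloor k/\lambda\rfloor$ prove (a). The first two with $n=k$, together with the third, prove (b). $\square$
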